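\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ov}{\overline}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Logarithmic factors in the cost of partial locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The cost of partial locality}
\institute{}
\maketitle

\begin{abstract}
We study codes in which any $\tau$ erasures among $\theta$ designated positions can be recovered from $r\geq\tau$ other symbols. Earlier alphabet-independent bounds show a cost of order at most $\tau\theta/r$ in redundancy or in minimum distance. First, we prove lower bounds for arbitrary codes that exceed this by an unbounded factor. Next, we give linear constructions over large fields. For $r\geq 2^{\tau}$ and $(r+\tau)/\theta$ bounded away from one, these results show that the least redundancy has order $\tau\theta\Lambda_0/r$, where $\Lambda_0$ has order $1+\min\{\log\tau,\log\theta/\log(2\theta/r)\}$. In the same range, the least Singleton defect in dimension $k>r$, over all lengths, has order $(\tau/r)\min\{k,\theta\Lambda_0\}$. Finally, when $(r+\tau)/\theta$ is bounded away from zero and one, we drop the condition $r\geq2^\tau$ and find the least redundancy up to a triply logarithmic factor.

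\vspace{0.1in}\noindent\textbf{\em Key words:} Locally recoverable codes, partial locality, cooperative repair, Singleton defect, redundancy.
\end{abstract}

\section{Introduction}
Bounds for locally recoverable codes are usually obtained by fixing one locality set after another and counting the symbols that become determined. Ganesan~\cite{gan} applies this recursion to codes with partial locality, where only $\theta$ of the positions need to be locally recoverable. Each step fixes $r$ symbols and gains $\tau$, so the total gain is at most $\tau\theta/r$. We ask how far such a bound can be improved. The answer is a factor of order $\log\tau$ for suitable parameters, and never more. For instance, $\tau$ parity symbols suffice to recover $\tau$ erasures from all the remaining symbols. If only $99\%$ of the symbols may be read, then a sufficiently long code needs order $\tau\log\tau$ parity symbols, however large its alphabet.

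Section~\ref{sec_low} contains the lower bounds (Theorems~\ref{thm_low} and~\ref{thm_const}). In Section~\ref{sec_up} we construct codes (Theorem~\ref{thm_up}) and deduce the order of the cost when $r\geq2^\tau$ and $(r+\tau)/\theta$ is bounded away from one (Corollary~\ref{cor_order}). Section~\ref{sec_lin} treats locality sets of linear size and shows that a double logarithm appearing in our lower bound is nearly sharp there (Theorem~\ref{thm_lin} and Corollary~\ref{cor_lin}).

\section{Lower bounds for codes with partial locality}\label{sec_low}
The Singleton-type bound for one erasure is due to~\cite{gop}, and~\cite{zeh} allows different positions to have different localities. Joint recovery of any $\tau$ erasures from $r\geq\tau$ symbols was introduced in~\cite{rmv} under the name cooperative locality. It is shown there that the length $n$, dimension $k$ and distance $d$ satisfy
\begin{equation}\label{rmv_bound}
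d\leq n-k+1-\tau\left(\lceil k/r\rceil-1\right)\quad\text{and}\quad n-k\geq\frac{\tau n}{r+\tau},
\end{equation}
and that long codes from graphs of large girth meet the second bound within a factor of two. Refinements involving generalized Hamming weights appear in~\cite{aw}. For partial locality, \cite[Theorem~1]{gan} gives $d\leq n-k+1-T\tau$ with an integer $T\leq\min\{k,\theta\}/r$. We know of no earlier alphabet-independent bound of larger order than $\tau\theta/r$.

An $(n,k)$-code is a set ${\cal C}$ of $q^k$ words of length $n$ over an alphabet of size $q\geq2$, where $k\geq1$. It need not be linear. Its \emph{redundancy} is $n-k$ and its \emph{defect} is $\delta:=n-k+1-d$, where $d$ is the minimum distance. A set of positions $U$ \emph{determines} $P$ if any two codewords that agree on $U$ also agree on $P$. The following notion is from~\cite{gan}.

\begin{definition}
Let $\Theta\subseteq\{1,\ldots,n\}$. A code has $(\Theta,\tau,r)$-local correction capability if each $P\subseteq\Theta$ of size $\tau$ is determined by a set $T_P$ of at most $r$ positions outside $P$.
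\end{definition}

The set $T_P$ need not lie in $\Theta$. Cooperative locality is the case where $\Theta$ contains every position. Throughout, $\theta:=|\Theta|$, $\log$ has base two, and we assume that $1\leq\tau\leq r$ and $r+\tau\leq\theta$. We put
\[\rho:=\frac{r+\tau}{\theta},\qquad s:=\frac{\theta}{\tau}\geq\frac{2}{\rho},\]
\[\Lambda_0:=1+\min\left\{\log\tau,\frac{\log s}{\log(2/\rho)}\right\},\qquad\Lambda:=\min\{\Lambda_0,\,1+\log\log s\}.\]

\begin{theorem}\label{thm_low}
For each $0<\eta<1$ there is $c=c(\eta)>0$ such that, whenever $\rho\leq1-\eta$, every $(n,k)$-code with $(\Theta,\tau,r)$-local correction capability satisfies
\begin{equation}\label{red_low}
n-k\geq c\cdot\frac{\tau\theta}{r}\cdot\Lambda.
\end{equation}
If also $k>r$, then
\begin{equation}\label{def_low}
d\leq n-k+1-c\cdot\frac{\tau}{r}\cdot\min\{k,\theta\Lambda\}.
\end{equation}
\end{theorem}

With $\theta=n$, estimate~(\ref{red_low}) improves the order of the second bound in~(\ref{rmv_bound}) by the factor $\Lambda$. The gain in~(\ref{def_low}) appears only when $k$ is much larger than $\theta$, so it is specific to partial locality. Our constant $c$ is small. The next result has an explicit constant, which improves on the earlier bounds for every $\tau\geq2$.

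\begin{theorem}\label{thm_const}
Fix $\tau$, and let $r\to\infty$ and $\theta/r\to\infty$ with $\theta\leq r^{1+o(1)}$. Every code with $(\Theta,\tau,r)$-local correction capability has redundancy at least
\[(1-o(1))\cdot\frac{\theta}{r}\sum_{j=1}^{\tau}\left\lfloor\frac{\tau}{j}\right\rfloor.\]
If also $k/\theta\to\infty$, then the same bound holds for the defect.
\end{theorem}

The idea of both proofs is to split $\Theta$ into cells that locality sets cannot usefully cut, and then to erase $j$ symbols from each of several random cells. Each dyadic value of $j$ forces its own supply of order $\tau\theta/r$ parity checks. The first stage of the splitting resembles the proof of the weak regularity lemma~\cite{fk}. Exposing positions in random order is used for rate bounds in~\cite{tb2}, and summing over scales is familiar from bounds for superconcentrators~\cite{rt}.

\subsubsection*{Proof of Theorem~\ref{thm_low}}
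Entropy and mutual information $I(\cdot\,;\cdot)$ are measured in nats. For $S\subseteq\Theta$ we write $\ov S:=\Theta\setminus S$. The letter $z$ denotes a uniform point of $\Theta$, independent of everything else.

\step{Step 1: From codes to rank functions.}
Let $h(A)$ be the entropy of the restriction of a uniform codeword to $A$, divided by $\ln q$. The function $\nu(A):=|A|-h(A)$ is nondecreasing and supermodular, with values in $[0,n-k]$. If $A$ determines a disjoint set $P$, then $\nu(A\cup P)=\nu(A)+|P|$. Moreover,
\begin{equation}\label{nu_def}
h(A)<k\quad\Longrightarrow\quad\nu(A)\leq\delta.
\end{equation}
Indeed, take a maximal $A'\supseteq A$ with $h(A')<k$. Then $h(A')\geq k-1$, and $|A'|\leq n-d$ because two distinct codewords agree on $A'$.

We first record what the recursion of~\cite{rmv,gan} gives. Starting from $A=\emptyset$, repeatedly choose $P\subseteq\Theta\setminus A$ of size $\tau$ and add $P\cup T_P$ to $A$. At least $\lfloor1/\rho\rfloor\geq\theta/(4r)$ steps are possible. After $i$ steps, $\nu(A)\geq i\tau$ and $h(A)\leq ir$. For $k>r$ we have $\lceil k/r\rceil-1\geq k/(2r)$, and so
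\begin{equation}\label{basic}
n-k\geq\frac{\tau\theta}{4r},\qquad\text{and}\qquad\delta\geq\frac{\tau}{4r}\min\{k,\theta\}\ \text{ if }k>r.
\end{equation}

For a set function $f$ write $f(A\mid B):=f(A\cup B)-f(B)$. Call $f$ a \emph{$(D,\epsilon)$-rank function} if it is nondecreasing and submodular on the subsets of $\Theta$, satisfies $0\leq f(A)\leq\min\{|A|,D\}$, and has the following property. For every $P\subseteq\Theta$ with $|P|\leq\tau$, there is $S=S(P)\subseteq\Theta$ with $|S|=\rho\theta$ and
\begin{equation}\label{rank_prop}
f(P\mid\ov S)\geq|P|-\epsilon\tau.
\end{equation}
For such a function, $f(A\mid B)$ is nondecreasing and subadditive in $A$ and nonincreasing in $B$. Also,
\begin{equation}\label{leak}
f(A\mid B\cup Y)\geq f(A\mid B)-f(Y\mid B).
\end{equation}

Let $0<\epsilon<1$. We claim that a $(D,\epsilon)$-rank function exists with $D=n-k$, and also with $D=\delta$ provided that
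\begin{equation}\label{k_large}
k\geq4\theta\quad\text{and}\quad\delta<\frac{\epsilon\tau k}{2r}.
\end{equation}
Start with $E=\Theta$. While some $T_P$ satisfies $\nu(E\cup T_P)>\nu(E)+\epsilon\tau$, add it to $E$. The final set has $\nu(E)\leq n-k$. Under~(\ref{k_large}), we have $|E|<\theta+k/2+r\leq k$ throughout the first $\lceil k/(2r)\rceil$ steps. By~(\ref{nu_def}) the process then stops in fewer steps than this, with $\nu(E)\leq\delta$.

Put $f(A):=\nu(E)-\nu(E\setminus A)$ for $A\subseteq\Theta$. Only~(\ref{rank_prop}) needs checking. Extend $P$ to $P'\subseteq\Theta$ of size $\tau$, let $W:=P'\cup T_{P'}$, and choose $S\subseteq\Theta$ of size $r+\tau$ containing $W\cap\Theta$. The set $G:=E\setminus\ov S$ satisfies $(G\cup W)\cap E=G$. Supermodularity and the stopping rule give
\[\nu(G)\geq\nu(G\cup W)-\epsilon\tau\geq\nu(G\setminus P)+|P|-\epsilon\tau.\]
Since $f(P\mid\ov S)=\nu(G)-\nu(G\setminus P)$, the claim follows.

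\step{Step 2: Cells.}
Let $f$ be a $(D,\epsilon)$-rank function, let $\Gamma:=D\rho/\tau$ and let $\lambda>0$. We construct a $(D,3\epsilon)$-rank function $g$ and a partition of $\Theta$ with the following two properties, where $Q(a)$ is the cell containing $a$:
\begin{equation}\label{stable}
\sum_{a\in\ov S}g(Q(a)\mid\ov S)\leq\lambda|S|\quad\text{for every }S\subseteq\Theta,
\end{equation}
\begin{equation}\label{beta}
\beta:=\PP(|Q(z)|<\tau)\leq\frac{1}{\ln s}\left(1+\frac{\Gamma}{\epsilon}\left(\ln\frac{e}{\rho}+\frac{\tau}{\lambda}\right)\right).
\end{equation}

We begin with a coarser partition into parts $C(a)$. Let $m:=\lfloor\epsilon/\rho\rfloor$ and $Z:=C(z_1)\cup\cdots\cup C(z_m)$, where the $z_i$ are independent uniform points. Start with the trivial partition. While there is a set $S$ of size $\rho\theta$ such that splitting every part along $S$ lowers $\EE f(Z)$ by more than $\epsilon\tau$, perform that splitting. There are at most $D/(\epsilon\tau)$ splittings. Each adds at most the binary entropy of $\rho$, which is at most $\rho\ln(e/\rho)$, to the entropy of the partition. Thus at the end
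\begin{equation}\label{ent_c}
\EE\ln\frac{\theta}{|C(z)|}\leq\frac{\Gamma}{\epsilon}\ln\frac e\rho.
\end{equation}

Define $g(A):=\EE f(A\mid Z)$. Given $P$, let $S=S(P)$, and let $Z'\subseteq Z$ be the union obtained from the same points $z_i$ after splitting along $S$. With probability at least $1-\epsilon$ no $z_i$ lies in $S$. In that case $Z'=Z\setminus S$, and so $f(Z\mid\ov S)\leq f(Z)-f(Z')$. By~(\ref{leak}) and the stopping rule,
\[g(P\mid\ov S)=\EE f(P\mid\ov S\cup Z)\geq(1-\epsilon)f(P\mid\ov S)-\epsilon\tau\geq|P|-3\epsilon\tau.\]
Hence $g$ is a $(D,3\epsilon)$-rank function. When independent random parts are added one at a time, the expected increments of $f$ are nonincreasing and have sum at most $D$. Therefore
\begin{equation}\label{rank_c}
\EE g(C(z))\leq\frac{D}{m+1}\leq\frac{\Gamma\tau}{\epsilon}.
\end{equation}

Now divide each part $C$ into cells. Starting with $R=C$, repeatedly remove from $R$ a nonempty set $Q\subseteq R$ that minimizes $g(Q)-\lambda\ln|Q|$. If $Q\setminus S\neq\emptyset$, then minimality gives
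\[g(Q\mid\ov S)\leq g(Q)-g(Q\setminus S)\leq\lambda\ln\frac{|Q|}{|Q\setminus S|}\leq\lambda\frac{|Q\cap S|}{|Q\setminus S|}.\]
Multiplying by $|Q\setminus S|$ and summing over the cells proves~(\ref{stable}).

Comparing $Q$ with $R$ gives $\ln(|R|/|Q|)\leq g(C)/\lambda$. If the points of $C$ are listed in order of removal, then $|R|\geq i$ when the $i$th point from the end is removed. So the average of $\ln(|C|/|R|)$ over the points of $C$ is at most $|C|^{-1}\sum_{i\leq|C|}\ln(|C|/i)\leq1$. With~(\ref{ent_c}) and~(\ref{rank_c}), this bounds $\EE\ln(\theta/|Q(z)|)$ by the outer bracket in~(\ref{beta}). Markov's inequality yields~(\ref{beta}).

\step{Step 3: Clustered erasures.}
Let $j_1,\ldots,j_t$ be positive integers with sum $w\leq\tau$, and let $\mathbf a=(a_1,\ldots,a_t)$ consist of independent uniform points of $\Theta$. By a fixed rule, choose disjoint sets $P_i\subseteq Q(a_i)$, with $|P_i|=j_i$ if $|Q(a_i)|\geq\tau$ and $P_i=\emptyset$ otherwise. Let $P:=\bigcup_iP_i$ and $S:=S(P)$, so that $S$ is a function of $\mathbf a$. For any $Y\subseteq\Theta$,
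\[\sum_i\min\{j_i,g(Q(a_i)\mid Y)\}\geq\sum_ig(P_i\mid Y)\geq g(P\mid\ov S\cup Y).\]
By~(\ref{leak}), the last term is at least $|P|-3\epsilon\tau-g(Y\mid\ov S)$. Hence every random set $Y$, possibly dependent on $\mathbf a$, satisfies
\begin{equation}\label{short}
\sum_i\EE\min\{j_i,g(Q(a_i)\mid Y)\}\geq w-(3\epsilon+\beta)\tau-\EE g(Y\mid\ov S).
\end{equation}

Given $\mathbf a$, let $y_0,y_1,\ldots$ be independent and uniform on $\ov S$. Put
\[Y_m:=Q(y_1)\cup\cdots\cup Q(y_m),\qquad\gamma(m):=\EE g(Q(y_{m+1})\mid Y_m).\]
Subadditivity and~(\ref{stable}) give
\begin{equation}\label{leak_y}
\EE g(Y_m\mid\ov S)\leq\frac{m\lambda\rho}{1-\rho}.
\end{equation}
Since the points $y_u$ are exchangeable,
\begin{equation}\label{gamma}
\gamma\text{ is nonincreasing and }\sum_{m\geq0}\gamma(m)\leq D.
\end{equation}

\step{Step 4: An information inequality.}
For integers $1\leq m_1\leq\cdots\leq m_t$, we show that $I_i:=I(a_i;y_1,\ldots,y_{m_i})$ satisfies
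\begin{equation}\label{info}
\sum_{i=1}^t\frac{I_i}{m_i}\leq\ln\frac1{1-\rho}.
\end{equation}
Let $\iota_i(u):=I(a_i;y_0\mid a_1,\ldots,a_{i-1},y_1,\ldots,y_u)$. Independence of the $a_i$, the chain rule and exchangeability give
\[I_i\leq I(a_i;y_1,\ldots,y_{m_i}\mid a_1,\ldots,a_{i-1})=\sum_{u=0}^{m_i-1}\iota_i(u).\]
For $0\leq u_1\leq\cdots\leq u_t$, reveal the variables in the order
\[y_1,\ldots,y_{u_1},\ a_1,\ y_{u_1+1},\ldots,y_{u_2},\ a_2,\ \ldots,\ a_t.\]
Revealing $a_i$ lowers the conditional entropy of $y_0$ by $\iota_i(u_i)$. This entropy starts at no more than $\ln\theta$, never increases, and ends at $\ln((1-\rho)\theta)$. Thus $\sum_i\iota_i(u_i)\leq-\ln(1-\rho)$. Taking $u_i=\lfloor vm_i\rfloor$ and integrating over $v\in[0,1)$ proves~(\ref{info}).

\step{Step 5: Summing over scales.}
Let $\epsilon:=\eta/40$. By~(\ref{basic}) we may assume that $\Lambda$ exceeds a large constant depending on $\eta$. If~(\ref{k_large}) fails, then~(\ref{def_low}) holds, either directly or by~(\ref{basic}). By Step~1, and since $1/\rho\geq\theta/(2r)$, it therefore suffices to prove $\Gamma\geq c'\Lambda$ for every $(D,\epsilon)$-rank function, where $c'=c'(\eta)>0$.

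Put $L:=\lfloor(\Lambda-1)/4\rfloor$. Then $4^L\leq\min\{\tau,\sqrt{\log s}\}$, and we may assume that $L\geq8/\eta^3$ and $\ln s\geq2/\epsilon$. Apply Step~2 with $\lambda:=\epsilon\tau4^{-L}$. If $\beta>\epsilon$, then~(\ref{beta}) gives
\[\Gamma\geq\frac{\epsilon^2\ln s}{2\left(\ln(e/\rho)+\sqrt{\log s}/\epsilon\right)}\geq c'\Lambda.\]

Suppose now that $\beta\leq\epsilon$, and let
\[J:=\left\lfloor\frac{\tau}{L2^L}\right\rfloor\geq1,\qquad M:=\left\lfloor\frac{\eta^3L}{8\rho}\right\rfloor\geq1.\]
For $\ell=1,\ldots,L$ in turn, take $2^\ell$ indices $i$ with $j_i=2^{L-\ell}J$ and $m_i=2^\ell M$. Then $w=L2^LJ\in[\tau/2,\tau]$, and $j_im_i=wM/L$ for all $i$. By~(\ref{leak_y}) we have $\EE g(Y_{m_t}\mid\ov S)\leq L2^L\lambda\leq\epsilon\tau$. As $Y_{m_i}\subseteq Y_{m_t}$, estimate~(\ref{short}) gives
\begin{equation}\label{planted}
\sum_i\EE\min\{j_i,g(Q(a_i)\mid Y_{m_i})\}\geq w-5\epsilon\tau\geq\left(1-\frac\eta4\right)w.
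\end{equation}

By Pinsker's inequality, replacing $a_i$ by $z$ in the $i$th term changes that term by at most $j_i\sqrt{I_i/2}$. From~(\ref{info}),
\[\sum_ij_iI_i\leq\frac{wM}{L}\cdot\frac{\rho}{\eta}\leq\frac{\eta^2w}{8},\]
so the total change is at most $\eta w/4$ by the Cauchy--Schwarz inequality. Given $\mathbf a$ and $y_1,\ldots,y_{m_i}$, the laws of $z$ and $y_{m_i+1}$ are at total variation distance $\rho$. Replacing $z$ by $y_{m_i+1}$ in each term thus costs at most a further $\rho w$ in total. Hence~(\ref{planted}) implies
\[\sum_{\ell=1}^L2^\ell\gamma(2^\ell M)=\sum_i\gamma(m_i)\geq\left(1-\rho-\frac\eta2\right)w\geq\frac{\eta\tau}4.\]
The left side is at most $2D/M$ by~(\ref{gamma}). Since $M\geq\eta^3L/(16\rho)$, we obtain $\Gamma\geq\eta^4L/128\geq c'\Lambda$. \qed

\subsubsection*{Proof of Theorem~\ref{thm_const}}
Let $D$ be the redundancy or the defect, as appropriate. We may pass to a subsequence on which $\Gamma=D\rho/\tau$ is bounded, since any counterexample has this property. Apply Steps~1 and~2 with $\lambda=\epsilon\to0$. As $\ln(1/\rho)=o(\ln s)$, we can let $\epsilon$ decrease so slowly that $\beta\to0$. When $D=\delta$, we can also ensure~(\ref{k_large}), because $k/\theta\to\infty$.

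Independently for each $1\leq j\leq\tau$, form the erasure pattern of Step~3 from a tuple $\mathbf a^j$ of $t_j:=\lfloor\tau/j\rfloor$ points, with all multiplicities equal to $j$. Let $S_j$ be the resulting set of size $\rho\theta$. Given all the tuples, let $y_1,y_2,\ldots$ now be independent and uniform on $\Theta\setminus\bigcup_jS_j$. Define $Y_m$ and $\gamma$ as before, so that~(\ref{gamma}) still holds. Fix $x>0$ and $0<\alpha<1$. All estimates below are uniform in $0\leq m\leq x/\rho$.

By~(\ref{stable}), $\EE g(Y_m\mid\ov{S_j})\leq m\lambda\rho/(1-\tau\rho)=o(1)$. So~(\ref{short}) and Markov's inequality show that each point $a$ of $\mathbf a^j$ satisfies
\[p_1:=\PP\left(g(Q(a)\mid Y_m)\geq j-\alpha\right)=1-o(1).\]
Given the other tuples, $y_u$ lies in a fixed set, and revealing $\mathbf a^j$ makes it uniform on a subset that omits at most $\rho\theta$ points and has at least $(1-\tau\rho)\theta$ points. As the tuples are independent, it follows that
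\[I(\mathbf a^j;y_1,\ldots,y_m)\leq\frac{m\rho}{1-\tau\rho}.\]
The points of $\mathbf a^j$ are also independent, so one of them, say $a$, has $I(a;y_1,\ldots,y_m)\leq m\rho/t_j+o(1)$.

Let $p:=\PP(g(Q(z)\mid Y_m)\geq j-\alpha)$. By data processing, $I(a;y_1,\ldots,y_m)$ is at least $p_1\ln(1/p)$ minus the binary entropy of $p_1$. Hence $p\geq e^{-m\rho/t_j}-o(1)$. Replacing $z$ by $y_{m+1}$ changes $p$ by at most $\tau\rho=o(1)$. Every $v\geq0$ satisfies $v+\alpha\geq|\{1\leq j\leq\tau:v\geq j-\alpha\}|$, and therefore
\[\gamma(m)\geq\sum_{j=1}^\tau e^{-m\rho/t_j}-\alpha-o(1).\]
Summing over $m\leq x/\rho$ gives $\liminf\rho D\geq\sum_jt_j(1-e^{-x/t_j})-\alpha x$. Let $\alpha\to0$ and then $x\to\infty$, and note that $1/\rho=(1-o(1))\theta/r$. \qed

\section{Codes with small defect}\label{sec_up}
Nested parity checks are the basis of hierarchical codes~\cite{db,sak}, and expander graphs were used for cooperative repair in~\cite{rmv}. Here we tune these two known designs so that they meet Theorem~\ref{thm_low}.

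Call an integer $D$ \emph{achievable} for $(\theta,\tau,r)$ if, for all $k\geq1$ and $n\geq\max\{\theta,k+D\}$ and all large finite fields, some linear $(n,k)$-code has $(\{1,\ldots,\theta\},\tau,r)$-local correction capability and defect at most $D$. Taking $n=k+D$ shows that redundancy $D$ is then attained as well. Let
\[\psi(t):=\sum_{j=1}^t2^{-\lfloor\log j\rfloor}\leq\log(t+1).\]
The inequality follows from concavity, since equality holds when $t+1$ is a power of two and $\psi$ is linear in between.

\begin{theorem}\label{thm_up}
There is an achievable $D$ with
\begin{equation}\label{up}
D\leq\min\left\{\tau+\frac{\tau\theta}{r}\,\psi(\tau),\ \ 16\cdot\frac{\tau\theta}{r}\cdot\frac{\log s}{\log(2/\rho)}\right\}.
\end{equation}
\end{theorem}

In the range of Theorem~\ref{thm_const}, the least redundancy for two erasures is therefore $(3+o(1))\theta/r$, whereas~(\ref{rmv_bound}) gives the constant $2$. As $\tau$ grows, the ratio of $\tau\psi(\tau)$ to $\sum_j\lfloor\tau/j\rfloor$ tends to $1/\ln2$. We do not determine the exact constant for $\tau\geq3$.

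\begin{corollary}\label{cor_order}
Let $r\geq2^\tau$ and $\rho\leq1-\eta$, where $\eta>0$. Among codes of all lengths and alphabets with $(\Theta,\tau,r)$-local correction capability and $|\Theta|=\theta$, the following hold up to factors depending only on $\eta$.
\begin{enumerate}
\item[(i)] The least redundancy is $\tau\theta\Lambda_0/r$. This remains true if $n=\theta$ is required.
\item[(ii)] For each $k>r$, the least defect in dimension $k$ is $(\tau/r)\min\{k,\theta\Lambda_0\}$.
\end{enumerate}
\end{corollary}

The upper bounds here use neither $r\geq2^\tau$ nor $\rho\leq1-\eta$. So no lower bound on the defect in terms of $k,\theta,\tau,r$ alone can exceed $(\tau/r)\min\{k,\theta\}$ by more than a factor $O(1+\log\tau)$.

\subsubsection*{Proof of Theorem~\ref{thm_up}}
Consider a list of $D$ subsets of $\Theta$, called \emph{checks}, with repetitions allowed. A \emph{matching} of $P\subseteq\Theta$ assigns to its points distinct checks of the list that contain them. Its \emph{cost} is the number of points outside $P$ covered by the assigned checks.

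If every $P$ of size $\tau$ has a matching of cost at most $r$, then $D$ is achievable. To see this, impose for each check a linear equation supported on it, with independent indeterminates as coefficients. The minor given by $P$ and its assigned checks is a nonzero polynomial. Over a large field we can make all these minors nonzero simultaneously, and then each $P$ is determined by at most $r$ other positions. The solutions inside a Reed--Solomon code of length $n$ and dimension $k+D$ contain a subcode of dimension $k$, and its distance is at least $n-k-D+1$.

\step{Nested checks.}
We prove the following for all positive integers $N,\sigma,t$.
\begin{quote}
$(\ast)$ On $\{1,\ldots,N\}$ there are at most $t+N\psi(t)/\sigma$ checks such that the entries of any sequence of $t'\leq t$ points, repetitions allowed, can be assigned distinct checks that contain them and whose union has size at most $\sigma t'$.
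\end{quote}
For $1\leq j\leq t$, let layer $j$ be the partition into consecutive intervals of length $\sigma2^{\lfloor\log j\rfloor}$, the last possibly shorter. The checks are the intervals of all the layers, so their number is as claimed. Each layer refines the next.

Let each entry in turn take the free check containing it in the lowest possible layer. One exists, since fewer than $t$ checks have been taken. If an entry takes an interval $V$ in layer $j$, then its checks in layers $1,\ldots,j$ are all taken, by $j$ entries lying in $V$. Also $|V|\leq\sigma j$. Summing over the distinct maximal intervals taken, which are disjoint, proves~$(\ast)$.

With $N=\theta$, $t=\tau$ and $\sigma:=\lfloor r/\tau\rfloor+1$, the cost is at most $(\sigma-1)\tau\leq r$. This gives the first bound in~(\ref{up}).

\step{Random checks.}
A \emph{random $b$-colouring} of a set of size $N$ is obtained by splitting it into $\lceil N/b\rceil$ rows of size at most $b$, and colouring the rows by independent uniform injections into $\{1,\ldots,b\}$. Each colour class has at most $\lceil N/b\rceil$ points.

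Keep $\sigma$ as above, and let $b:=\lceil\theta/\sigma\rceil$ and $u:=2+\lceil\log(16s)/\log(2/\rho)\rceil$. Take as checks the $ub$ classes of $u$ independent random $b$-colourings of $\Theta$. Each has size at most $\sigma$, so any matching of $\tau$ points costs at most $r$.

If some set of size $\tau$ has no matching, then Hall's theorem gives $j\leq\tau$ points and $j$ checks that include every check meeting these points. Fix such points and checks, with $n_\ell$ checks from the $\ell$th colouring. The probability of this event is at most $\prod_\ell(n_\ell/b)^j\leq(j/(ub))^{uj}$. Since $j/(ub)\leq\rho/2$ and $\theta/(ub)\leq\sigma\leq s$, the total failure probability is at most
\[\sum_{j=1}^\tau\binom\theta j\binom{ub}j\left(\frac j{ub}\right)^{uj}\leq\sum_{j\geq1}\left(e^2s\left(\frac\rho2\right)^{u-2}\right)^j\leq\sum_{j\geq1}\left(\frac{e^2}{16}\right)^j<1.\]
Finally, $b\leq2\tau\theta/r$ and $u\leq8\log s/\log(2/\rho)$. \qed

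\subsubsection*{Proof of Corollary~\ref{cor_order}}
We have $s\geq1+2^\tau/\tau\geq2^{\tau/2}$, so $1+\log\log s\geq\log\tau$ and $\Lambda\geq\Lambda_0/2$. The lower bounds follow from Theorem~\ref{thm_low}.

Theorem~\ref{thm_up} gives an achievable $D=O(\tau\theta\Lambda_0/r)$. For~(i), take $n=\theta$ and $k=\theta-D$ if $D<\theta$, and otherwise take the repetition code of length $\theta$.

For~(ii) it remains to attain defect $O(\tau k/r)$. Let $r':=\lfloor r/\tau\rfloor$. By~\cite{tb}, there are arbitrarily long linear codes of dimension $k$ and defect at most $\lceil k/r'\rceil-1\leq2\tau k/r$ whose positions split into groups of size $r'+1$, with each position determined by the rest of its group. Let $\Theta$ consist of one position from each of $\theta$ groups. Any $\tau$ of these are determined by $\tau r'\leq r$ other positions. \qed

\section{Locality sets of linear size}\label{sec_lin}
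In coded caching~\cite{mn}, one linear combination serves several users, because each user already holds the terms intended for the others. Such schemes can be built from graphs with many large induced matchings~\cite{std}. We apply this idea to parity checks: different colourings share the same checks, and the decoder reads a small fraction of $\Theta$ to cancel the colourings it does not use. The inner product construction below is adapted from the induced matchings of~\cite{fln,gkk}.

\begin{theorem}\label{thm_lin}
Let $\xi:=2+\log\log s$. There is an achievable $D$ with
\[D\leq C\left(\frac\theta r\right)^4\tau\,\xi\log\xi,\]
where $C$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor_lin}
Let $0<\eta\leq\rho\leq1-\eta$ and $\Lambda_1:=1+\min\{\log\tau,\log\log s\}$. The least redundancy over all alphabets, with or without the requirement $n=\theta$, lies between $c_1\tau\Lambda_1$ and $c_2\tau\Lambda_1\log(2\Lambda_1)$, where $c_1,c_2>0$ depend only on $\eta$.
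\end{corollary}

For example, if $\theta=\tau^2$ and $r=\lfloor\theta/2\rfloor$, then the least redundancy is $\tau(\log\log\tau)^{1+o(1)}$, although $\Lambda_0$ has order $\log\tau$. Thus the term $\log\log s$ cannot be removed from Theorem~\ref{thm_low}, and Corollary~\ref{cor_order} is false without a condition on $r$. We leave open whether the factor $\log(2\Lambda_1)$ is needed.

\subsubsection*{Proof of Theorem~\ref{thm_lin}}
For integers $1\leq t\leq\tau$ and $B\geq2$, put $\xi_t:=2+\log\log(\theta/t)$. We prove the following.
\begin{quote}
$(\ast\ast)$ There are $O(B^4t\,\xi_t\log\xi_t)$ checks such that, for every $P\subseteq\Theta$ with $|P|\leq t$, all but at most $t/2$ points of $P$ can be matched at cost at most $9\theta/B$.
\end{quote}
This suffices. Use separate lists with $t_i=\lfloor\tau/2^i\rfloor$ and $B_i=\lceil18(i+1)^2\theta/r\rceil$ for $0\leq i\leq\log\tau$, and pass the unmatched points to the next list. Every point is matched, at total cost at most $\sum_ir/(2(i+1)^2)\leq r$. Since $\xi_{t_i}\leq(i+2)\xi$ and $t_i$ decays geometrically, the total number of checks is $O((\theta/r)^4\tau\xi\log\xi)$.

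\step{The indexing group.}
Let $N:=\lceil\log(e\theta/t)\rceil+1$ and $w:=\lceil\log N\rceil$. Two random words of length $Bw$ over $11B$ letters agree in at least $w$ places with probability at most $\binom{Bw}{w}(11B)^{-w}\leq4^{-w}$. As $\binom N2<4^w$, there are $N$ words that pairwise agree in fewer than $w$ places. Replacing letters by indicator vectors gives $v_1,\ldots,v_N\in\{0,1\}^{11B^2w}$ with
\[\langle v_i,v_i\rangle=Bw\quad\text{and}\quad0\leq\langle v_i,v_{i'}\rangle<w\quad(i\neq i').\]
Let $G:=(\mathbb Z/B^2w\mathbb Z)^{11B^2w}$ and $K:=|G|$, so that $\log K=O(B^3\xi_t\log\xi_t)$. Let $G_i$ and $F_i$ consist of the $x\in G$ for which the residue $\langle x,v_i\rangle$ lies in $[0,Bw)$ and in $[0,2Bw)$, respectively. Then $|F_i|=2K/B$. For each $i$, every $x\in G$ is uniquely of the form $y+\alpha v_i$ with $y\in G_i$ and $\alpha\in\{0,\ldots,B-1\}$. Moreover,
\begin{equation}\label{cache}
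y\in G_i,\quad i'\neq i,\quad0\leq\alpha<B\quad\Longrightarrow\quad y+\alpha v_{i'}\in F_i.
\end{equation}

If $K>t$, apply $(\ast)$ to $\Theta$ with $\sigma=\lceil\theta/(Bt)\rceil$. This matches all of $P$ at cost at most $\theta/B$ using $O(Bt\log K)$ checks, which proves $(\ast\ast)$. So assume $K\leq t$, and split $\Theta$ into blocks $\Theta_x$, $x\in G$, each of size at most $\lceil\theta/K\rceil\leq2\theta/K$. Let $j:=\lceil Bt/K\rceil$, so that $jK\leq2Bt$. Call a point of $P$ \emph{heavy} if its block contains at least $j$ points of $P$, and \emph{light} otherwise.

\step{Heavy points.}
These can be divided into at most $2t/j\leq2K/B$ batches, each of size at most $j$ and contained in one block. Apply $(\ast)$ to the set of $K$ blocks, with $\sigma=1$ and sequences of length at most $2K/B$. Regard each resulting check as a union of blocks and repeat it $j$ times. This gives $O(Bt\log K)$ checks, which match all heavy points at cost at most $(2K/B)(2\theta/K)=4\theta/B$.

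\step{Light points.}
Let $b:=17j$. Independently for each $i\leq N$, let $\chi_i$ consist of independent random $b$-colourings of the blocks. Fix $P$ and $i$, and expose the colours of the light points one at a time. A point repeats an earlier colour in its own block with conditional probability at most $j/(b-j)=1/16$. So more than $t/2$ repeats occur with probability at most $2^t16^{-t/2}=2^{-t}$. There are at most $(e\theta/t)^t<2^{Nt}$ sets $P$. We may therefore fix the colourings so that every $P$ has an index $i$ with at most $t/2$ repeats.

For $y\in G$, $0\leq\alpha<B$ and $1\leq\kappa\leq b$, define the check
\[H(y,\alpha,\kappa):=\bigcup_{i'\,:\,y\in G_{i'}}\left\{p\in\Theta_{y+\alpha v_{i'}}:\chi_{i'}(p)=\kappa\right\}.\]
There are $KBb\leq34B^2t$ of these. Given $P$ and its index $i$, consider a light point $p\in\Theta_x$ that is not a repeat. Write $x=y+\alpha v_i$ with $y\in G_i$, and assign $H(y,\alpha,\chi_i(p))$ to $p$. Distinct points receive distinct checks.

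In the check assigned to $p$, the term $i'=i$ contains at most $\theta/(Kb)\leq\theta/(Bt)$ points other than $p$. By~(\ref{cache}), all the other terms lie in $\bigcup_{x\in F_i}\Theta_x$. This set does not depend on $p$ and has size at most $4\theta/B$. The light points thus cost at most $5\theta/B$, and $(\ast\ast)$ follows. \qed

\subsubsection*{Proof of Corollary~\ref{cor_lin}}
Since $\log(2/\rho)\leq\log(2/\eta)$, the ratio $\Lambda/\Lambda_1$ is bounded below in terms of $\eta$. The lower bound follows from~(\ref{red_low}). For the upper bound, note that $\theta/r\leq2/\eta$. Use Theorem~\ref{thm_up} if $\log\tau\leq\log\log s$, and Theorem~\ref{thm_lin} otherwise. A code of length $\theta$ is then obtained as in the proof of Corollary~\ref{cor_order}. \qed

\end{document}
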